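# Differential Topology of Invertible Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the topology of the set of weights for which a ReLU network $\mathbb R^d\to\mathbb R^d$ is invertible and stays invertible under small perturbations. With at least two hidden layers and unbounded width, this set has the weak homotopy type of the diffeomorphism group of the $d$-dimensional disc. For networks without biases, the disc is replaced by its boundary sphere. We deduce that all such networks of a given orientation can be deformed into one another exactly when $d\notin\{4,5\}$; that the components of the bias-free networks are indexed by homotopy spheres, with 28 for each orientation when $d=7$; and that for $d\notin\{4,5\}$, almost every invertible network equals a leaky ReLU network of width $d$. Behind these results is a general equivalence between spaces of wide networks and spaces of smooth maps.

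## 1 Introduction

Invertible neural networks are the basis of normalizing flows (Rezende & Mohamed, 2015). Invertibility is usually enforced by composing special layers, such as coupling layers (Dinh et al., 2017) or contractive residual layers (Behrmann et al., 2019). This leaves two questions. Can an arbitrary invertible network be reached from the identity without losing invertibility? And can it be assembled from the special layers?

Zhang, Naitzat, and Lim (2018) identified ReLU networks with tropical rational maps, so these are questions about the bijective maps of tropical geometry. Several lines of work come close to them. Coupling flows and narrow leaky ReLU networks approximate diffeomorphisms on compact sets (Teshima et al., 2020; Hwang, 2023). Topological invariants limit what a single invertible network can do to data (Ren & Lim, 2026). Widening connects the sublevel sets of losses that are convex in the network's output (Freeman & Bruna, 2017; Nguyen, 2019), but invertibility is not a convex condition. In topology, the comparison of finite-dimensional spaces of piecewise linear homeomorphisms with smooth objects goes back to Cairns (1940), Thom (1960), and Kuiper (1965). Bloch, Connelly, and Henderson (1984) determined these spaces for convex planar discs.

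Our aim is to identify the space of invertible networks in every dimension. Call a network *robustly invertible* if all networks with nearby weights are bijections of $\mathbb R^d$. Apart from a null set of weights, every invertible network is of this kind. We prove that:

> *as the width tends to infinity, the robustly invertible ReLU networks on $\mathbb R^d$ have the weak homotopy type of the group of diffeomorphisms of the $d$-dimensional disc.*

Thus a condition on piecewise linear maps, which makes no reference to smoothness, detects the phenomena that separate smooth from piecewise linear topology. For robustly invertible networks, both questions above have the answer yes when $d\notin\{4,5\}$ and no when $d\in\{4,5\}$. The negative answers use a recent theorem of Kang, Park, and Taniguchi (2026). The other topological inputs are classical.

Section 2 collects the facts we need about diffeomorphism groups, and Section 3 fixes our assumptions on networks. Section 4 relates networks to smooth maps. Section 5 applies this relation to invertible networks, to their factorization into layers, and to decision boundaries. The proofs are in the supplement.

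## 2 Diffeomorphism groups

Let $D^d$ be the closed unit disc and $S^{d-1}$ its boundary. We write $\operatorname{Diff}$ for the group of all diffeomorphisms, with the $C^\infty$ topology, and $\operatorname{Diff}^+$ for those that preserve orientation. Elements of $\operatorname{Diff}(D^d)$ need not fix the boundary pointwise. A *weak equivalence* is a map inducing bijections on path components and on all homotopy groups. We write $\simeq$ for spaces related by weak equivalences.

Let $\Theta_d$ be the group of oriented homotopy $d$-spheres, whose nonzero elements for $d\ge5$ are the exotic spheres. For $d=6,\dots,11$ its order is $1,28,2,8,6,992$ (Kervaire & Milnor, 1963). Put
$$M=\pi_0\operatorname{Diff}^+(S^4).$$
The following summarizes standard consequences of Smale (1959), Kervaire and Milnor (1963), Cerf (1970), and Hatcher (1983).

**Theorem 2.1.**

1. The inclusion $O(d)\to\operatorname{Diff}(S^{d-1})$ is a weak equivalence for $d\le4$, and $O(d)\to\operatorname{Diff}(D^d)$ is one for $d\le3$.
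2. For $d\ge6$, the group $\operatorname{Diff}^+(D^d)$ is connected and $\pi_0\operatorname{Diff}^+(S^{d-1})\cong\Theta_d$.
3. Every element of $\operatorname{Diff}^+(D^4)$ is isotopic to one that is the identity near the boundary. Extending it by the identity to $S^4$ gives $\pi_0\operatorname{Diff}^+(D^4)\cong M$. Restriction to the boundary gives $\pi_0\operatorname{Diff}^+(D^5)\cong M$.

The next result is Theorem 1.1 of the preprint of Kang, Park, and Taniguchi (2026). It had been announced by Gabai, Gay, and Hartman (2025). We use it only to conclude that dimensions four and five are exceptional.

**Theorem 2.2.** $M\ne0$.

In high dimensions the higher homotopy groups are governed by algebraic $K$-theory (Borel, 1974; Igusa, 1988; Waldhausen et al., 2013).

**Theorem 2.3.** For each $k\ge1$ and all sufficiently large $d$,
$$\pi_k\operatorname{Diff}(D^d)\otimes\mathbb Q\cong\bigl(\pi_kO(d)\oplus K_{k+2}(\mathbb Z)\bigr)\otimes\mathbb Q .$$
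The second summand has rank one if $k\equiv3\pmod 4$ and rank zero otherwise.

## 3 Neural networks

Write $t^+=\max\{t,0\}$. We consider networks $\nu_\theta:\mathbb R^d\to\mathbb R^p$ under three assumptions:

- (a) there are $L\ge2$ hidden ReLU layers of width $n$, followed by an affine output layer;
- (b) the weight matrices $A^{(l)}$ are real;
- (c) the biases $b^{(l)}$ are real, or else, in the *bias-free* case, they are all fixed at zero and $d\ge3$.

Networks have biases unless we say otherwise. The parameters $\theta$ form a vector space $\mathcal P_n$. Adding neurons with zero weights gives inclusions $\mathcal P_n\subset\mathcal P_{n+1}$. Every nonempty open set of parameters contains rational weights, and positive rescaling of the layers makes these integers. So each component found below contains tropical rational maps in the strict sense of Zhang et al. (2018).

To record the behavior at infinity, we treat the constant multiplying the biases as an input $s\ge0$. For $X=(x,s)$ put
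$$h^{(0)}=x,\qquad z^{(l)}=A^{(l)}h^{(l-1)}+s\,b^{(l)},\qquad h^{(l)}=(z^{(l)})^+,\qquad N_\theta(X)=z^{(L+1)} .$$
Then $\nu_\theta(x)=N_\theta(x,1)$. The map $N_\theta$ is *homogeneous*, meaning $N_\theta(tX)=tN_\theta(X)$ for $t>0$. It is therefore determined by its values on the hemisphere
$$\Sigma=\{X:|X|=1,\ s\ge0\}\cong D^d .$$
In the bias-free case we set $s=0$ and $\Sigma=S^{d-1}$. The preactivation and output of a hidden neuron $u$ are denoted $z_u$ and $h_u$.

Throughout, a *PL map* is a continuous map with finitely many affine pieces.

## 4 Differential calculus of neural networks

Assign a slope $\lambda_u\in[0,1]$ to each hidden neuron. Let $\Lambda^{(l)}$ be the diagonal matrix of slopes in layer $l$, and put
$$J_\theta(\lambda)=A^{(L+1)}\Lambda^{(L)}A^{(L)}\cdots\Lambda^{(1)}A^{(1)} .$$

**Definition 4.1.** The slopes $\lambda$ are *admissible* at $X\in\Sigma$ if $\lambda_u=1$ whenever $z_u(X)>0$ and $\lambda_u=0$ whenever $z_u(X)<0$. The triple $(X,N_\theta(X),J_\theta(\lambda))$ is then a *jet* of $\theta$. The jet of a smooth homogeneous map $F$ at $X$ is $(X,F(X),D_xF(X))$.

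A homogeneous map is called smooth if it is smooth away from the origin, up to and including $s=0$. The matrices in Definition 4.1 are those that backpropagation can return, as studied by Bolte and Pauwels (2021).

**Definition 4.2.** Let $\Omega\subset\Sigma\times\mathbb R^p\times\mathbb R^{p\times d}$ be open. Let $W_n(\Omega)$ be the set of $\theta\in\mathcal P_n$ all of whose jets lie in $\Omega$, and give $W(\Omega)=\bigcup_nW_n(\Omega)$ the direct limit topology. Let $\mathcal D(\Omega)$ be the space of smooth homogeneous maps all of whose jets lie in $\Omega$, with the $C^\infty$ topology on $\Sigma$.

Every compact family in $W(\Omega)$ lies in some $W_n(\Omega)$. In particular, a path uses only finitely many extra neurons.

Fix a probability measure $\omega_*$ with a smooth, rotation-invariant density supported in the unit ball of $\mathbb R^{d+1}$. Put $\sigma(t)=\int(t+\xi_1)^+\,d\omega_*(\xi)$. The *smoothing* $N_\theta^\varepsilon$ is obtained by replacing every activation with
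$$h_u=\int(z_u+\varepsilon\,\xi\cdot X)^+\,d\omega_*(\xi)=\varepsilon|X|\,\sigma\!\left(\frac{z_u}{\varepsilon|X|}\right).\tag{1}$$
It is a smooth homogeneous map.

**Proposition 4.3.** The set $W_n(\Omega)$ is open. If $K\subset W_n(\Omega)$ is compact and $\varepsilon>0$ is small enough, then $N^\varepsilon_\theta\in\mathcal D(\Omega)$ for every $\theta\in K$.

Smoothing loses no homotopical information.

**Theorem 4.4 (Equivalence of wide networks and smooth maps).** For every open $\Omega$, smoothing induces $W(\Omega)\simeq\mathcal D(\Omega)$.

Universal approximation gives the easier half, that every smooth family is close to a family of networks. For the other half we must deform a given network, whose Jacobian may have large jumps, into a nearly smooth one while staying in $\Omega$ and keeping the depth fixed. We do this by splitting its neurons, as in Fukumizu and Amari (2000), and then spreading the copies apart.

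## 5 Differential topology of neural networks

We first show that robust invertibility is a condition on jets, and read off the topology of the invertible networks (Section 5.1). We then determine which of them factor into elementary layers (Section 5.2). Finally we apply Theorem 4.4 to classifiers (Section 5.3).

### 5.1 The space of invertible networks

Let $p=d$. The robustly invertible networks are the interior points of $\{\theta\in\mathcal P_n:\nu_\theta\text{ is bijective}\}$. This set is semialgebraic, so its remaining points form a null set.

For example, $x^+-(-x)^+$ computes the identity but is not robustly invertible, because a small change of the biases makes it constant on an interval. The network $(x+1)^+-(1-x)^+$ is robustly invertible.

**Theorem 5.1 (Characterization of robust invertibility).** The following are equivalent.

1. The network $\theta$ is robustly invertible.
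2. The numbers $\det J_\theta(\lambda)$ are nonzero and of one sign, as $\lambda$ ranges over the $\{0,1\}$-valued slopes admissible at some point of $\Sigma$.
3. Every jet of $\theta$ lies in $\Omega_{\det}=\{(X,y,J):\det J\ne0\}$.

The sufficiency of sign conditions like (2) has precedents in the theory of $P$-matrices (Samelson et al., 1958) and of stably coherently oriented piecewise linear systems (Griewank et al., 2015). Here we also need necessity, including at infinity.

By (3), robust invertibility is unaffected by adding zero neurons. Let $\mathcal I_d=W(\Omega_{\det})$ be the space of robustly invertible networks of all widths, and let $\mathcal I_d^0$ be its bias-free version.

**Theorem 5.2 (Homotopy type of invertible networks).** For every $L\ge2$,
$$\mathcal I_d\simeq\operatorname{Diff}(D^d)\quad(d\ge1),\qquad\qquad\mathcal I_d^0\simeq\operatorname{Diff}(S^{d-1})\quad(d\ge3).$$

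**Corollary 5.3.** The components of a given orientation are in bijection with the following sets.

| | $d\le3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|
| $\mathcal I_d$ | a point | $M$ | $M$ | a point |
| $\mathcal I^0_d$, for $d\ge 3$ | a point | a point | $M$ | $\Theta_d$ |

Moreover, $\mathcal I_d\simeq O(d)$ for $d\le3$. For fixed $k\ge 1$ and large $d$, the group $\pi_k\mathcal I_d\otimes\mathbb Q$ is given by Theorem 2.3.

For instance, all sufficiently wide bias-free architectures on $\mathbb R^7$ have at least 56 components of robustly invertible networks. These fall into exactly 56 classes under further widening. Inserting identity layers does not merge the classes either. Allowing biases leaves only the two orientation classes.

### 5.2 Leaky ReLU layers as building blocks

Call a map of $\mathbb R^d$ a *flow* if it is a finite composition of invertible affine maps and of maps that apply $t\mapsto t+(a-1)t^+$, with $a>0$, to one coordinate. These are the invertible leaky ReLU networks of width $d$ with adjustable slopes. They form a group, which contains the usual piecewise linear invertible layers.

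**Proposition 5.4.**

1. A PL homeomorphism that changes only one coordinate is a flow. So is $\mathrm{id}+e$ for every PL map $e$ with $\operatorname{Lip}(e)<1$.
2. A PL homeomorphism is a flow if and only if it can be joined to a linear map by a path of PL homeomorphisms that is continuous in the norm $|f(0)|+\operatorname{Lip}(f)$.

A path of weights moves the boundaries of the linear regions, so it is generally discontinuous in this norm. Nevertheless the two notions of deformation single out the same networks.

**Theorem 5.5 (Exact factorization).** A robustly invertible network computes a flow if and only if its class in $\pi_0\operatorname{Diff}(D^d)$ contains an orthogonal map. Consequently:

1. If $d\notin\{4,5\}$, then in every architecture, every invertible network outside a null set of weights equals a flow on all of $\mathbb R^d$.
2. If $d\in\{4,5\}$, then every sufficiently wide architecture has a nonempty open set of weights whose networks are invertible and are not flows.

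### 5.3 Decision boundaries

Let $p=1$. Call $\theta$ a *nonsingular classifier* if $\nu_\theta<0$ on $S^{d-1}$ and no admissible gradient $J_\theta(\lambda)$ vanishes at a zero of $\nu_\theta$ in $D^d$. Let $\mathcal R_d$ be the space of compact smooth $d$-dimensional submanifolds with boundary of the open unit disc.

**Corollary 5.6.** With all other parameters fixed, the gradient condition holds for all but finitely many values of the output bias. The space of nonsingular classifiers of all widths is weakly equivalent to $\mathcal R_d$.

So two such classifiers can be joined, after widening, through nonsingular classifiers exactly when their smoothed positive regions are smoothly isotopic.

## 6 Conclusion

Invertibility that survives small changes in the weights is a smooth notion, although the networks are piecewise linear. The semialgebraic sets $W_n(\Omega_{\det})$ are therefore finite-dimensional approximations to diffeomorphism groups, and results about those groups become results about weight space.

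Two questions remain. Our arguments give no bound on the width needed to join two networks, or on the length of a factorization. They also leave open the homotopy type for one hidden layer, where the odd part of $N_\theta(\cdot,0)$ is forced to be linear.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 4.3

We allow a small error at each neuron. Fix $X\in\Sigma$, and propagate values and formal $x$-gradients through the affine layers of $\theta$ as usual. At each hidden neuron, allow any choice with
$$|h_u-z_u^+|\le\varepsilon,\qquad|\nabla h_u-\lambda_u\nabla z_u|\le2\varepsilon,$$
where $\lambda_u\in[0,1]$ equals $1$ if $z_u>\varepsilon$ and $0$ if $z_u<-\varepsilon$. Call the resulting triple $(X,y,J)$ an *$\varepsilon$-jet* of $\theta$. The $0$-jets are the jets.

**Lemma A.1.** Let $\theta_i\to\theta$ in $\mathcal P_n$ and $\varepsilon_i\to0$. Any sequence of $\varepsilon_i$-jets of $\theta_i$ has a subsequence converging to a jet of $\theta$.

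*Proof.* Pass to a subsequence along which the base points converge to $X$ and the slopes $\lambda^i$ converge to $\lambda$. By induction on layers, the preactivations and outputs converge to those of $\theta$ at $X$. If $z_u(X)>0$, the corresponding preactivation eventually exceeds $\varepsilon_i$, so $\lambda_u=1$. Likewise $\lambda_u=0$ if $z_u(X)<0$. Hence $\lambda$ is admissible. The matrices equal $J_{\theta_i}(\lambda^i)+O(\varepsilon_i)$ and converge to $J_\theta(\lambda)$. ∎

It follows that an open condition satisfied by the jets of a compact family of networks is satisfied by their $\varepsilon$-jets for all small $\varepsilon$. The condition may depend on the parameter of the family, provided it is jointly open. Taking $\varepsilon_i=0$ shows that $W_n(\Omega)$ is open.

Let $\xi'$ denote the first $d$ coordinates of $\xi$. Differentiating (1) gives
$$\nabla h_u=\int\mathbf 1[z_u+\varepsilon\,\xi\cdot X>0]\,(\nabla z_u+\varepsilon\xi')\,d\omega_*(\xi).\tag{2}$$
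So the jets of $N^\varepsilon_\theta$ are $\varepsilon$-jets of $\theta$, and the proposition follows. ∎

### A.2 Proof of Theorem 4.4

For a smooth homogeneous $F$, put $\|F\|=\sup_\Sigma\max\{|F|,\|D_xF\|\}$ and
$$\operatorname{dist}(\theta,F)=\sup\,\max\{|y-F(X)|,\ \|J-D_xF(X)\|\},$$
where the supremum is over the jets $(X,y,J)$ of $\theta$.

For $F\in\mathcal D(\Omega)$, let $\mu(F)$ be the largest $\delta\le1$ such that $(X,y,J)\in\Omega$ whenever $|y-F(X)|<\delta$ and $\|J-D_xF(X)\|<\delta$. The function $\mu$ is positive and continuous. The convex set
$$U(F)=\{F':\|F'-F\|<\mu(F)\}$$
lies in $\mathcal D(\Omega)$. We say that $\theta$ *fits* $F$ if $\operatorname{dist}(\theta,F)<\mu(F)$. In that case $\theta\in W(\Omega)$. By Lemma A.1, also $N_\theta^\varepsilon\in U(F)$ for all small $\varepsilon$, uniformly in compact families.

We use three operations on networks.

*Copying.* Insert a layer with identity weight matrix and zero bias after a hidden layer. The effective slope of a neuron is still $1$ if $z_u>0$, is $0$ if $z_u<0$, and is arbitrary in $[0,1]$ otherwise. So the jets are unchanged.

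*Mixing.* Place networks side by side and take a convex combination of their outputs. The jets are the corresponding convex combinations of jets. A mixture fits $F$ if all its constituents with positive coefficient do.

*Splitting.* Let $\omega=\sum_{j=1}^r\alpha_j\delta_{\xi_j}$ be a probability measure on the unit ball. Formula (1), in its integral form with $\omega$ in place of $\omega_*$, is computed by a ReLU network $\theta[\varepsilon,\omega]$ of the same depth. It has $r$ copies of each neuron $u$, with preactivations $z_u+\varepsilon\,\xi_j\cdot X$, and their outputs are combined with coefficients $\alpha_j$. The first layer reads $\xi_j\cdot X$ directly. Later layers read it as the difference of two auxiliary neurons $(\pm\xi_j\cdot X)^+$, which are computed in the first layer and copied forward.

For admissible slopes in $\theta[\varepsilon,\omega]$ we have
$$\nabla h_u=\sum_j\alpha_j\lambda_{u,j}\,(\nabla z_u+\varepsilon\kappa_{u,j}\xi_j'),\tag{3}$$
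where $\kappa_{u,j}\in[0,2]$, and $\kappa_{u,j}=1$ unless $\xi_j\cdot X=0$. Hence, for every $\omega$, the jets of $\theta[\varepsilon,\omega]$ are $\varepsilon$-jets of $\theta$.

**Lemma A.2.** Fix $\varepsilon>0$, and let finitely supported probability measures $\omega_i$ on the unit ball converge weakly to $\omega_*$. Then $\operatorname{dist}(\theta[\varepsilon,\omega_i],N^\varepsilon_\theta)\to0$, uniformly for $\theta$ in compact subsets of $\mathcal P_n$.

*Proof.* By compactness it suffices to consider $\theta_i\to\theta$ and $X_i\to X$ in $\Sigma$, with arbitrary admissible slopes. Suppose inductively that $z_u$ and $\nabla z_u$ converge to their values in $N_\theta^\varepsilon$ at $X$. Then $h_u$ converges, by weak convergence of the measures.

The terms being averaged in (3) are bounded. They converge uniformly to the integrand of (2) outside any neighborhood of the two hyperplanes
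$$\{\xi:z_u+\varepsilon\,\xi\cdot X=0\},\qquad\{\xi:\xi\cdot X=0\}.$$
These hyperplanes are $\omega_*$-null, so $\nabla h_u$ converges too. ∎

**Lemma A.3.** Let $F_q$ be a continuous family in $\mathcal D(\Omega)$, indexed by a compact metric space. There is a continuous family of networks $\phi_q$ such that $\phi_q$ fits $F_q$.

*Proof.* First fix one smooth homogeneous $F$, and extend $F|_\Sigma$ smoothly to $\mathbb R^{d+1}$. Since $\sigma$ is smooth and not a polynomial, the sums $\sum_kc_k\sigma(v_k\cdot X+\beta_k)$ are dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). The derivative of a homogeneous map is determined by its value and tangential derivative on $\Sigma$. So $F$ is a $\|\cdot\|$-limit of maps
$$\sum_kc_k|X|\,\sigma\!\left(\frac{v_k\cdot X+\beta_k|X|}{|X|}\right).$$

Each of these is $N^1_\theta$ for a network $\theta$ with two hidden layers. Indeed, $\sigma(t)-\sigma(-t)=t$ and $\sigma(0)>0$, so smoothed first-layer neurons with preactivations $\pm x_i$ and $0$ supply $x$ and $|X|$ to the second layer. The biases supply $s$. Lemma A.2 and copying now give networks with $L$ hidden layers at arbitrarily small distance from $F$.

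A network that fits $F_q$ also fits $F_{q'}$ for $q'$ near $q$. Mix finitely many such networks by a partition of unity. ∎

*Proof of the theorem.* Let $\varepsilon_0(\theta)$ be the supremum of the $\varepsilon\le1$ such that $N_\theta^{\varepsilon'}\in\mathcal D(\Omega)$ for all $0<\varepsilon'\le\varepsilon$. By Proposition 4.3 and continuity, $\varepsilon_0$ is positive and lower semicontinuous on $W_n(\Omega)$. So
$$Z_n=\{(\theta,\varepsilon):\theta\in W_n(\Omega),\ 0<\varepsilon<\varepsilon_0(\theta)\}$$
is open. Its projection to $W_n(\Omega)$ has intervals as fibers and, by a partition of unity, a continuous section. It is therefore a homotopy equivalence. It remains to show that
$$S:Z=\bigcup_nZ_n\to\mathcal D(\Omega),\qquad S(\theta,\varepsilon)=N_\theta^\varepsilon,$$
is a weak equivalence.

Let $B$ be a closed ball of any dimension. Suppose that $F:B\to\mathcal D(\Omega)$ has a lift $(\theta_q,\varepsilon_q)$ over $\partial B$. We must extend the lift over $B$, up to a homotopy of $F$ fixed on $\partial B$. We are free to deform the family $\theta_q$ in $W(\Omega)$ first. Such a deformation lifts to $Z$ once $\varepsilon_q$ is lowered to a small constant, and $F$ follows by homotopy extension.

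*Step 1: we may assume that $\theta_q$ fits $G_q$, for some continuous $G:\partial B\to\mathcal D(\Omega)$.* By Lemma A.1, choose $\varepsilon>0$ such that all $\varepsilon$-jets of all $\theta_q$ lie in $\Omega$. Put $G_q=N^\varepsilon_{\theta_q}$. By Lemma A.2, choose $\omega$ such that $\theta_q[\varepsilon,\omega]$ fits $G_q$ for all $q$. Deform $\theta_q$ into this network in three stages.

1. Regard the original neurons as the first copies, with coefficients $(1,0,\dots,0)$ and radius $0$. Raise the incoming weights of all new neurons from zero to their values in this split network. None of the new neurons affects the output.
2. Move the coefficients linearly to $(\alpha_1,\dots,\alpha_r)$.
3. Raise the radius from $0$ to $\varepsilon$.

Every jet met on the way is an $\varepsilon$-jet of $\theta_q$, so the deformation stays in $W(\Omega)$.

*Step 2: extending the lift.* Lower $\varepsilon_q$ so that $N^{\varepsilon}_{\theta_q}\in U(G_q)$ whenever $\varepsilon\le\varepsilon_q$. In particular, $F_q\in U(G_q)$ on $\partial B$.

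Insert a collar along which $F$ moves linearly from $F_q$ to $G_q$ and back. This changes $F$ by a homotopy fixed on $\partial B$. Now $B$ is the union of an outer collar $\partial B\times[0,1]$, on which $F_{(q,t)}\in U(G_q)$, and an inner ball $B'$ with $F|_{\partial B'}=G$.

By Lemma A.3, choose a family $\phi$ over $B'$ that fits $F$. Place it on neurons not used by the $\theta_q$. Along the outer collar, switch on the hidden weights of $\phi_q$, mix the outputs linearly from $\theta_q$ to $\phi_q$, and then switch off the hidden weights of $\theta_q$. All these networks fit $G_q$.

This extends the family of networks over $B$. Extend the smoothing radius by lowering it to a sufficiently small constant at the start of the collar. The resulting smoothings lie in $U(G_q)$ along the outer collar and in $U(F_q)$ on $B'$. The same is true of $F$. By convexity, the straight-line homotopy between them stays in $\mathcal D(\Omega)$, and it is fixed on $\partial B$. ∎

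### A.3 Proof of Theorem 5.1

**(2) implies (3).** Changing one slope $\lambda_u$ changes $J_\theta(\lambda)$ by a multiple of a matrix of rank at most one. So the determinant is affine in each $\lambda_u$. On the box of slopes admissible at $X$, it is therefore a convex combination of its values at the vertices.

**(3) implies (1).** Condition (3) is open, so it suffices to prove that it implies bijectivity. By Lemma A.1, there is $c>0$ such that all singular values of $D_xN_\theta^\varepsilon$ are at least $c$ for small $\varepsilon$. By Hadamard's global inverse function theorem, $f=N_\theta^\varepsilon(\cdot,1)$ is a diffeomorphism, and
$$|f(x)-f(x')|\ge c|x-x'|.$$

In the bias-free case take $f=N_\theta^\varepsilon$. Euler's identity $f(x)=Df(x)x$ shows that $f$ has no zero off the origin. It induces a covering of the simply connected sphere $S^{d-1}$, so it is bijective and satisfies the same inequality.

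Letting $\varepsilon\to0$ gives the inequality for $\nu_\theta$. Thus $\nu_\theta$ is injective with closed image. The image is open by invariance of domain.

**(1) implies (2).** A PL bijection has a PL, hence Lipschitz, inverse. So $N_\theta(x,0)\ne0$ for $x\ne0$. The determinants of all its pieces have the sign of its degree, which is the degree of $N_\theta(\cdot,0)$. This degree is unchanged by small changes in $\theta$. We may therefore assume that $\theta$ has an open neighborhood $\mathcal U$ of orientation-preserving bijections.

Let $\theta'\in\mathcal U$, and let the $\{0,1\}$-valued slopes $\lambda$ be admissible for $\theta'$ at $X\in\Sigma$. The input $(h^{(l-1)},s)$ to each layer is nonzero, since otherwise $s=0$ and $N_{\theta'}(X)=0$. Working through the layers in order, we can therefore perturb the parameters, by an arbitrarily small amount, so that every $z_u(X)$ is nonzero with the sign prescribed by $\lambda$. For the perturbed network, $\lambda$ is the activation pattern on an open subset of $\mathbb R^d$, so its determinant is positive. We conclude that
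$$\det J_{\theta'}(\lambda)\ge0\quad\text{and}\quad\operatorname{rank}\Lambda^{(l)}\ge d\ \text{ for all }l.\tag{4}$$

It remains to prove strict inequality at $\theta$. Fix $X$ and $\lambda$, and let $z^{(l)},h^{(l)}$ be the values for $\theta$ at $X$. Let $\mathcal Q$ be the affine space of parameters $\theta'$ with
$$A'^{(l)}h^{(l-1)}+s\,b'^{(l)}=z^{(l)},\qquad l=1,\dots,L+1 .$$
The slopes $\lambda$ are admissible at $X$ throughout $\mathcal Q$. By (4), the polynomial $P(\theta')=\det J_{\theta'}(\lambda)$ is nonnegative on $\mathcal Q$ near $\theta$.

The space $\mathcal Q$ is a product of affine spaces, one for each row of each layer, and $P$ is affine in each factor. So $P$ is harmonic in coordinates adapted to this product. If $P(\theta)=0$, the mean value property forces $P\equiv0$.

We show that $P\not\equiv0$. If $s>0$, the biases can absorb the constraints. The matrices are then arbitrary, and the rank bounds in (4) suffice.

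If $s=0$, put $V_0=\mathbb R^d$. Suppose that $V_{l-1}$ is a $d$-dimensional subspace containing $h^{(l-1)}\neq0$. We have $\Lambda^{(l)}z^{(l)}=h^{(l)}\ne0$ and $\operatorname{rank}\Lambda^{(l)}\ge d$. So the assignment $h^{(l-1)}\mapsto z^{(l)}$ extends to a linear map $A'^{(l)}$ for which $\Lambda^{(l)}A'^{(l)}$ is injective on $V_{l-1}$. Let $V_l$ be the image, which contains $h^{(l)}$. The output layer is handled in the same way, with $\Lambda^{(L+1)}=I$ and $z^{(L+1)}\ne0$. The resulting $\theta'\in\mathcal Q$ has $P(\theta')\ne0$. ∎

### A.4 Proof of Theorem 5.2 and Corollary 5.3

By Theorems 4.4 and 5.1, it suffices to identify $\mathcal D(\Omega_{\det})$.

Let $F\in\mathcal D(\Omega_{\det})$. The homogeneous map $X\mapsto(F(X),s)$ has invertible derivative, and by Euler's identity it has no zero off the origin. On rays it induces a local diffeomorphism of $\Sigma$ that preserves the boundary and the interior. This is a covering of a disc, hence a diffeomorphism.

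Conversely, let $\varphi=(\varphi_x,\varphi_s)\in\operatorname{Diff}(\Sigma)$. Both $s$ and $\varphi_s$ vanish to exactly first order on the boundary, so $s/\varphi_s$ is smooth and positive on $\Sigma$. Put $F=(s/\varphi_s)\varphi_x$ on $\Sigma$ and extend homogeneously. The two constructions are continuous and mutually inverse. Hence $\mathcal D(\Omega_{\det})\cong\operatorname{Diff}(D^d)$.

In the bias-free case, $F\mapsto(F/|F|,\log|F|)$ identifies $\mathcal D(\Omega_{\det})$ with $\operatorname{Diff}(S^{d-1})\times C^\infty(S^{d-1})$. The second factor is contractible.

The corollary now follows from Section 2. For the remark on identity layers, Step 1 of Section A.2 deforms any network into one that fits some $G$, and its class is then that of $G$. Copying preserves jets, so it preserves both this deformation and the fit. ∎

### A.5 Proof of Proposition 5.4

**(1)** We use induction on $d$, writing points as $(x',t)$.

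Every shear $t\mapsto t+u(x')$ with $u$ piecewise linear is a flow. For $d=1$ it is a translation. For $d\ge2$ and small $\eta>0$, the map $x_1\mapsto x_1+\eta u(x')$ is a flow on $\mathbb R^{d-1}$ by induction. Conjugating the linear shear $t\mapsto t+x_1/\eta$ by it gives $t\mapsto t+x_1/\eta+u(x')$, which proves the claim.

Conjugating a leaky ReLU by a shear gives the flow that stretches by a factor $a$ above the graph of $u$. Composing two such maps gives a flow that stretches by $a$ between two PL graphs and has $t$-derivative $1$ elsewhere. Either graph may be at infinity, if we also use linear scalings.

Now let $(x',t)\mapsto(x',\varphi(x',t))$ be a PL homeomorphism. After a reflection, $\varphi$ is increasing in $t$. Consider the arrangement of all nonvertical hyperplanes spanned by walls between its pieces. The derivative $\partial_t\varphi$ does not jump across vertical walls, so it is constant on each chamber. Each chamber, and hence its image, is the region between two PL graphs. Composing on the left with the stretches above makes $\partial_t\varphi=1$ on one chamber after another. What remains is a shear.

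For $g=\mathrm{id}+e$ with $\operatorname{Lip}(e)<1$, we use the classical coordinatewise factorization, as in Teshima et al. (2020). The maps $g^{[k]}=(g_1,\dots,g_k,x_{k+1},\dots,x_d)$ are homeomorphisms by the contraction principle. Each $g^{[k]}\circ(g^{[k-1]})^{-1}$ changes only one coordinate.

**(2)** Along such a path, $f_{t'}\circ f_t^{-1}$ is a flow for nearby $t,t'$, by (1). Conversely, given a flow, deform its factors to linear maps one at a time, starting from the outermost. Each stage is a line segment in the space of PL maps. ∎

### A.6 Proof of Theorem 5.5

We begin with an observation that takes care of bijectivity.

**Lemma A.4.** Let $f_t$ be a path of PL maps, continuous in the Lipschitz norm, all of whose pieces are nonsingular. If $f_0$ is a homeomorphism, then so is every $f_t$.

*Proof.* The least singular value among the pieces is continuous in $t$, so it is at least some $c>0$. If $f_t$ is a homeomorphism, its inverse is $1/c$-Lipschitz. By the contraction principle, $f_{t'}$ is then a homeomorphism whenever $\operatorname{Lip}(f_{t'}-f_t)<c$. ∎

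We also use secant approximation (Munkres, 1966, §9). Suppose a homogeneous map is smooth on each cone of a simplicial fan. Take finer and finer subdivisions of a simplicial cross-section, with simplices of bounded shape. Then the homogeneous PL *interpolants* converge to the map in the Lipschitz norm. The convergence is uniform for families that are compact in $C^1$ on each simplex of the cross-section.

**Lemma A.5.** Let $\theta$ be robustly invertible, and let $F\in\mathcal D(\Omega_{\det})$ lie in the path component of its smoothing. Then $F$ has arbitrarily close interpolants $\tilde F$ such that $\tilde F(\cdot,1)$ is joined to $\nu_\theta$ by a path of PL homeomorphisms.

*Proof.* Choose a simplicial fan on whose cones all preactivations of $\theta$ and their positive parts are linear. Fix a small $\varepsilon$, and smooth the layers in the order $L,L-1,\dots,1$. While layer $l$ is being smoothed, use the measure $(1-t)\delta_0+t\omega_*$ in the integral in (1).

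At that stage the earlier layers are unchanged and the later ones are smooth. So every map on the path is smooth on each cone of the fixed fan, and depends continuously on $t$ in $C^1$. Its jets in the interiors of the cones are $\varepsilon$-jets of $\theta$. By Lemma A.1, its $x$-derivatives are uniformly nonsingular.

Continue the path in $\mathcal D(\Omega_{\det})$ to $F$, and interpolate the whole path on one fine subdivision. Interpolation leaves $N_\theta$ unchanged. Restrict to $s=1$ and apply Lemma A.4. ∎

If the class of $\theta$ contains $A\in O(d)$, take $F(x,s)=Ax$, which equals its interpolants. By Proposition 5.4, $\nu_\theta$ is a flow. By Theorem 2.1, this covers every $\theta$ when $d\notin\{4,5\}$.

For the converse in dimensions four and five, we remove singularities one skeleton at a time. The scheme is that of Munkres (1960), applied here to paths. Following Clarke (1976), call a Lipschitz map *regular* at $x$ if the convex hull of the limits of its derivatives at $x$ consists of invertible matrices. In all the compact families below, these hulls stay a positive distance from the singular matrices. Regularity therefore survives perturbations with a uniformly small Lipschitz constant.

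Regular maps can be smoothed by averaging, as in Kondo and Tanaka (2017). Let $c_q$ be a compact family of homogeneous PL homeomorphisms of $\mathbb R^k$ that are regular off $0$. Put
$$\bar c_q(x)=\int_{SO(k)}c_q(Rx)\,\eta(R)\,dR,$$
where $\eta$ is a smooth probability density concentrated near the identity. Then $\bar c_q$ is smooth off $0$, and is linear if $c_q$ is. By compactness, the derivatives of $c_q$ near any unit vector all lie close to a single one of the convex hulls. So every map on the segment from $c_q$ to $\bar c_q$ is regular off $0$. The degree remains $\pm1$, so $\bar c_q$ is a diffeomorphism of $\mathbb R^k\setminus\{0\}$.

**Lemma A.6.** Let $k\le4$. Let $c_q$, $q\in[0,1]$, be a path of homogeneous PL homeomorphisms of $\mathbb R^k$ that are regular off $0$, with $c_0$ and $c_1$ regular everywhere. The path can be deformed among such maps, with fixed endpoints, into a path of everywhere regular maps.

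*Proof.* An everywhere regular homogeneous map is joined to any one of its linear pieces by a segment of everywhere regular maps. So we may assume that $c_0$ and $c_1$ are linear. Deform the path to $\bar c_q$ along segments. By Theorem 2.1(1), deform it further, through homogeneous diffeomorphisms, into a path of linear maps.

This gives a square of maps regular off $0$, with $c_q$ on one side and linear maps on the other three. Each map is the sum of a PL map and a smooth one. Triangulate the square finely. At its vertices, replace the maps that are not PL by close PL approximations, and interpolate linearly in between. The new maps are regular off $0$ and, by Lemma A.4, are homeomorphisms. Three sides are still linear, and the fourth is joined to $c_q$ by short segments. ∎

**Proposition A.7.** Let $\gamma$ be a homogeneous diffeomorphism of $\mathbb R^5\setminus\{0\}$. Suppose that a sufficiently close homogeneous PL approximation of $\gamma$ is joined to a linear map by a polygonal path of homogeneous PL homeomorphisms. Then $\gamma$ is isotopic to a linear map through homogeneous diffeomorphisms.

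*Proof.* Let $f_q$ be the path, with $f_0$ linear and $f_1$ close to $\gamma$ in the Lipschitz norm. Both endpoints are regular off $0$. It suffices to find a path with the same endpoints that is regular off $0$ throughout, since averaging then gives the isotopy.

Choose a complete simplicial fan on whose cones all $f_q$ are linear. Let $T^j$ be the union of its cones of dimension at most $j$. For $j=4,3,\dots,0$ we arrange that the path lies in a finite-dimensional space and satisfies:

- each $f_q$ is regular off $T^j$;
- near the relative interior of each cone $\tau$ of dimension at most $j$, $f_q$ agrees with a homogeneous PL map $C_q$ such that $C_q(x+y)=C_q(x)+C_q(y)$ for all $x$ and all $y\in\operatorname{span}\tau$.

This holds for $j=4$, and $j=0$ is our goal. Suppose it holds for some $j\ge1$. We treat the $j$-dimensional cones $\tau$ one at a time.

*The local model.* Use orthogonal coordinates $(y,w)$, with $y\in\operatorname{span}\tau$ and $w\in\mathbb R^{k}$, where $k=5-j\le4$. Let $B_q$ be the derivative of $C_q$ on a fixed open cone on which all $C_q$ are linear. Then
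$$C_q(y,w)=B_q\bigl(y+u_q(w),\,c_q(w)\bigr),$$
and the path $c_q$ satisfies the hypotheses of Lemma A.6. Deforming it gives maps $C_{q,t}$, $t\in[0,1]$, with $C_{q,0}=C_q$. They are regular off $\operatorname{span}\tau$, regular everywhere for $t=1$, and independent of $t$ for $q\in\{0,1\}$. Each difference $C_{q,t}-C_q$ depends only on $w$.

Choose $\delta>0$ so that these regularity properties survive perturbations with Lipschitz constant $9\delta$. Choose $m$ so that $C_{q,t}$ changes by at most $\delta$ in the Lipschitz norm when $q$ and $t$ change by at most $1/m$.

*Nested neighborhoods.* Let $\rho(y)$ be the least coordinate of $y$ with respect to the generators of $\tau$, scaled to be $1$-Lipschitz. Put
$$V(a)=\{(y,w):|w|_1<a\rho(y)\}.$$
For $a<a'$, the closure of $V(a)$ lies in $V(a')\cup\partial\tau$.

A finite union of closed polyhedral cones that misses the relative interior of $\tau$ also misses $V(a)$ for small $a$. To see this, subdivide so that $\rho$ and $|w|_1$ are linear on each cone, and check the finitely many generators. Hence we can choose $a_0\le1$ so that $f_q=C_q$ on $V(a_0)$ for all $q$, and the closure of $V(a_0)$ meets $T^j$ only in $\tau$. Put $a_i=3^{-i}a_0$.

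*The modification.* For $0\le r\le m$ and $1\le i\le m$, define
$$\Delta_{r,i}=C_{r/m,\,i/m}-C_{r/m,\,(i-1)/m},\qquad g_i=\delta\,\bigl(2a_i\rho(y)-|w|_1\bigr)^+,$$
and, coordinate by coordinate,
$$E_{r,i}=\max\{-g_i,\min\{g_i,\Delta_{r,i}\}\}.$$
Since $|\Delta_{r,i}|\le\delta|w|_1$, the map $E_{r,i}$ equals $\Delta_{r,i}$ on $V(a_i)$. It vanishes off $V(2a_i)$. Each coordinate is $3\delta$-Lipschitz, so $\operatorname{Lip}(E_{r,i})\le7\delta$.

Let $\psi_r$ be the hat functions of the grid $\{r/m\}$, and put
$$f'_q=f_q+\sum_{r=0}^m\psi_r(q)\sum_{i=1}^mE_{r,i}.$$
The endpoints of the path are unchanged, and nothing changes near a point outside $V(a_0)\cup\partial\tau$.

Let $x\in V(a_0)$, and let $i\le m$ be the largest index with $x\in V(a_i)$. Near $x$, the terms with index at most $i$ telescope, and those with index at least $i+2$ vanish. So near $x$ the difference $f_q'-C_{q,i/m}$ has Lipschitz constant at most $2\delta+7\delta$. If $x\notin\tau$, then $w\ne0$, and $f'_q$ is regular at $x$. If $x\in\tau$, then $i=m$, and again $f'_q$ is regular at $x$. By Lemma A.4, the $f_q'$ are homeomorphisms.

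Near the relative interior of a face of $\tau$, each $E_{r,i}$ is a fixed homogeneous function of $w$ and of the coordinates of $y$ that vanish on that face. Near the relative interiors of the other cones in $T^j$, it is zero. So the second inductive condition is preserved. Treating all $j$-dimensional cones completes the step from $j$ to $j-1$. ∎

*End of the proof of Theorem 5.5.* Let $d\in\{4,5\}$, and suppose that $\nu_\theta$ is a flow. Choose $F$ in the component of its smoothing. By Lemma A.5 and Proposition 5.4, there are arbitrarily close interpolants $\tilde F$ for which $\tilde F(\cdot,1)$ is a flow. By Section A.5, this flow is joined to a linear map by a polygonal path of PL homeomorphisms. Let $N_q(x,s)$ be the homogenizations of the maps on this path.

If $d=5$, apply Proposition A.7 to $\gamma=F(\cdot,0)$ and the path $N_q(\cdot,0)$.

If $d=4$, use Theorem 2.1(3) to choose $F$ equal to $Ax$ near $s=0$, with $A\in O(4)$. Apply Proposition A.7 to $\gamma(x,s)=(F(x,s^+),s)$ and the path $(N_q(x,s^+),s)$.

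In both cases, Theorem 2.1(3) shows that the class of $F$ contains an orthogonal map. This proves the characterization.

Statement (1) follows, because the invertible networks that are not robustly invertible form a null set. For (2), Theorems 2.2 and 5.2 give a robustly invertible network whose class contains no orthogonal map. Its component in $W_n(\Omega_{\det})$ is the required open set, for every sufficiently large $n$. ∎

### A.7 Proof of Corollary 5.6

The signs of the preactivations divide $\mathbb R^d$ into finitely many relatively open polyhedra. By induction on layers, every admissible gradient at a point of such a polyhedron restricts to the derivative of $\nu_\theta$ along it. So $\nu_\theta$ is constant on any polyhedron where an admissible gradient vanishes. Only finitely many output biases make one of these constants zero.

The nonsingular classifiers form $W(\Omega)$, where $\Omega$ is the complement of two closed sets: the jets over $D^d$ with $y=0$ and $J=0$, and the jets over $S^{d-1}$ with $y\ge0$. Here $x$ is identified with the ray through $(x,1)$. Consider the map
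$$\mathcal D(\Omega)\to\mathcal R_d,\qquad F\mapsto\{x\in D^d:F(x,1)\ge0\}.$$
It is equivariant under compactly supported diffeomorphisms of the open disc. Their action on $\mathcal R_d$ has local sections by isotopy extension, so the map is a fiber bundle (Palais, 1960). Its fibers are nonempty and convex, so it is a weak equivalence. Theorem 4.4 finishes the proof. ∎
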